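\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xih}{\hat{\xi}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{Exact Ranks and the Least Number of Sinusoids for\\ Steady-State Identification of Stable Linear Systems}
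\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a continuous time observer can be excited by a given number of sinusoids when the plant order is unknown. Ghadieh and Broucke read the order of a stable SISO plant from the rank of the observer's autocovariance. We determine this rank for every exponentially stable, strictly proper MIMO plant, rational or not, for every observer order, and for almost every multisine with any number of frequencies. The rank can fall below the count of two dimensions per sinusoid, and we find exactly the plant sizes and observer orders at which this is possible. The formula leads to an algorithm that needs no bound on the order. From noise-free steady-state data and exact rank tests, it almost surely identifies a rational plant with $m$ inputs, order $n$ and lag $\ell$ using $\lceil (n+m\ell+\delta)/2\rceil$ sinusoids, where $\delta=2$ if $m=1$ and $\delta=1$ otherwise. In the worst case over plants of any given order and lag, no procedure that uses steady-state responses and errs with probability zero on every plant does better, even if it is adaptive and randomized.
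\end{abstract}

\section{Introduction}

This paper concerns the excitation needed to learn a linear plant of unknown order by continuous time filtering. In the framework of Ghadieh and Broucke \cite{GB1}, a multisine drives the plant, the input and output pass through stable filters of order $k$ (written $\bar n$ there), and the plant order is read from the rank of the autocovariance of the filter state. Two theorems support the method for a stable SISO plant of order $n$. If $k\ge n$, the filter state evolves in a controllable subspace of dimension $n+k$ \cite[Theorem~6]{GB1}. If $k<n$, almost every choice of $k$ frequencies gives rank $2k$ \cite[Theorem~11]{GB1}.

These results suggest a general rule: each sinusoid adds two to the rank until the reachable subspace is full. For multivariable plants the rule is false. A real sinusoid probes the plant at $j\omega$ and $-j\omega$, and these two points cannot be chosen independently. Two signals whose transfer functions differ by an even factor oscillate in phase, up to sign, at every frequency, so one sinusoid never separates them. We show that for almost every input this is the only obstruction. We then use the resulting rank formula to count the sinusoids needed for identification.

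\subsection{Literature Review}

The observer is due to Kreisselmeier \cite{K77}, and the overparameterized model behind it to Kreisselmeier and Lozano \cite{KL96}. The sequel \cite{GB2} to \cite{GB1} identifies the order and the parameters in a single run, for a SISO plant with a known bound on its order. Multivariable versions of the filters are used in data-driven control \cite{BBINT}. Chen et al.\ \cite{CLWLF} show that, with $m$ inputs and filters of order $n$, the filtered signals span $n(m+1)$ dimensions. The corresponding count $n+mk$ for discrete time trajectories of length $k$ at least the lag is well known \cite{MD23}. These dimension formulas describe what arbitrary inputs can reach. They do not say what a prescribed number of sinusoids excites.

The relation between spectral lines and persistent excitation is classical \cite{BS86}, and identifiers of too low an order were analyzed by Mason et al.\ \cite{MBFBS}. Gevers et al.\ \cite{GBBM} determine the degree of richness that guarantees a nonsingular information matrix. Yang and Lee \cite{YL26} relax the excitation hypothesis of the fundamental lemma for SISO plants driven by signal generators. The closest optimality result that we know is by Camlibel, van Waarde and Rapisarda \cite{CWR}, who find the shortest informative experiment for a discrete time MIMO plant when bounds on its order and lag are given. We count sinusoids in place of time samples, and we assume no such bounds.

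\subsection{Contributions}

Section~\ref{sec:rank} contains the main result, Theorem~\ref{thm:rank}. For an exponentially stable, strictly proper plant and almost every input with $N$ sinusoids, the rank of the autocovariance is
\[
\min\{\,2N,\; N+d_k-w_k,\; d_k\,\}.
\]
Here $d_k$ is the dimension of the reachable subspace, and $w_k$ is the largest number of independent filtered signals that are in phase. Theorem~\ref{thm:defect} lists the numbers of inputs and outputs and the observer orders for which the middle term can matter. Together with the dimension count of Proposition~\ref{prop:dim}, these results contain Theorems~6 and~11 of \cite{GB1}. They also close a gap in the proof of the latter (Remark~\ref{rem:gap}).

Section~\ref{sec:algorithm} gives an identification algorithm for noise-free steady-state data, and Theorem~\ref{thm:upper} states how many sinusoids it uses. Theorem~\ref{thm:lower} in Section~\ref{sec:lower} proves that this number is optimal in the worst case, for each order and lag, among procedures that err with probability zero. Examples are in Section~\ref{sec:examples} and proofs in Section~\ref{sec:proofs}.

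\section{Preliminaries}

Let $P_k$ be the space of real polynomials in $s$ of degree less than $k$. For a real space $U$ of functions, write $P_kU=U+sU+\dots+s^{k-1}U$. Dimensions, spans and ranks are over $\RR$, also for subspaces of $\CC^N$. The zero lag autocovariance of a signal $z$ is
\[
R[z]=\lim_{t\to\infty}\frac1t\int_0^t z(\tau)z\T(\tau)\,d\tau .
\]
As in \cite{GB1}, its image is called the \emph{persistently exciting (PE) subspace} of $z$.

Let $X=(0,\infty)\times\CC^m$. A \emph{multisine with $N$ sinusoids} is an input
\begin{equation}\label{eq:u}
u(t)=\sum_{i=1}^N\Real\big(a_ie^{j\omega_it}\big),\qquad x=(\omega_i,a_i)_{i=1}^N\in X^N,
\end{equation}
with distinct frequencies. Thus one sinusoid has one frequency, and an amplitude and a phase in each input channel. ``Almost every'' refers to Lebesgue measure on $X^N$.

\subsection{In-Phase Subspaces}

Fix $\sigma>0$. Let $\MM$ be the field of meromorphic functions $g$ on the strip $|\Real s|<\sigma$ with $g(\bar s)=\overline{g(s)}$, and let $\EE$ be its subfield of even functions. Then $\MM=\EE\oplus s\EE$, and elements of $\EE$ are real on the imaginary axis.

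\begin{definition}
A real subspace of $\MM^{1\times m}$ is \emph{in phase} if it lies in $\EE v$ for some nonzero $v\in\MM^{1\times m}$. For a finite-dimensional real subspace $V$, let $w(V)$ be the largest dimension of an in-phase subspace of $V$.
\tqed
\end{definition}

For $x\in X^N$ and a row $v$ without poles on the imaginary axis, put
\[
\ev_x(v)=\big(v(j\omega_1)a_1,\dots,v(j\omega_N)a_N\big)\in\CC^N .
\]

\begin{lemma}\label{lem:generic}
Let $V\subset\MM^{1\times m}$ be a real subspace of finite dimension $d$ whose elements have no poles on the imaginary axis. For every $x\in X^N$,
\[
\rnk(\ev_x|_V)\le\min\{2N,\;N+d-w(V),\;d\},
\]
and equality holds for almost every $x$.
\tqed
\end{lemma}

The proof exchanges one generic point at a time. This idea comes from the stationarity arguments for secant varieties of \AA dlandsvik \cite{A87} and of Blomenhofer and Casarotti \cite{BC23}.

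\section{Problem Statement}

Consider a plant with $m$ inputs and $p$ outputs,
\begin{equation}\label{eq:plant}
y(t)=\int_0^t h(t-\tau)u(\tau)\,d\tau+y_{\rm free}(t),
\end{equation}
and let $H(s)$ be the Laplace transform of $h$.

\begin{assumption}\label{as:plant}
The following conditions hold.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The impulse response $h$ is real, $H\neq0$, and $e^{\sigma t}h(t)$ is integrable on $[0,\infty)$ for some $\sigma>0$.
\item The free response $y_{\rm free}$ is bounded and tends to zero.
\item The signals $u$ and $y$ are measured without noise. \tqed
\end{enumerate}
\end{assumption}

By (A1), $H$ is analytic and bounded on $\Real s>-\sigma$, and $H(s)\to0$ as $s\to+\infty$. Every nonzero, stable, strictly proper rational plant qualifies, with or without input and output delays. If $H$ is rational, let $(A,B,C)$ be a minimal realization. The \emph{order} $n$ is the size of $A$, and the \emph{lag} $\ell$ is the least $k$ such that $\col(C,CA,\dots,CA^{k-1})$ has rank $n$. Then $1\le\ell\le n\le p\ell$. If $H$ is irrational, set $n=\ell=\infty$.

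\begin{problem}
Under Assumption~\ref{as:plant}, determine how many dimensions of an observer of order $k$ are excited by $N$ sinusoids. For rational plants, find the least number of sinusoids whose steady-state responses identify $n$, $\ell$ and $H$ when no bound on $n$ or $\ell$ is known.
\tqed
\end{problem}

\section{Observers of Arbitrary Order}\label{sec:rank}

Fix $k\ge1$ and a controllable pair $(F,G)$ with $F\in\RR^{k\times k}$ Hurwitz and $G\in\RR^k$. The observer filters every channel:
\begin{subequations}\label{eq:observer}
\begin{align}
\dot{\xih}_1&=(I_p\otimes F)\xih_1+(I_p\otimes G)y,\\
\dot{\xih}_2&=(I_m\otimes F)\xih_2+(I_m\otimes G)u .
\end{align}
\end{subequations}
Let $\xih=(\xih_1,\xih_2)$. Let $\cC_k\subset\RR^{(p+m)k}$ be the span of the observer states that can be reached when the plant and the observer start at rest. The \emph{overparameterized model} with parameter $\Theta\in\RR^{p\times(p+m)k}$ is the system obtained from \eqref{eq:observer} by replacing $y$ with the model output $\Theta\xih$. We call $\Theta$ \emph{matching} if this model has transfer matrix $H$.

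\subsection{The Reachable Subspace}

The observer is described by two spaces that do not depend on $(F,G)$:
\begin{align*}
V_k&=\{\varphi H+\psi \mid \varphi\in P_k^{1\times p},\ \psi\in P_k^{1\times m}\},\\
V_k^+&=\{\varphi H+\psi \mid \varphi\in P_{k+1}^{1\times p},\ \psi\in P_k^{1\times m}\}.
\end{align*}
We regard them as subspaces of $\MM^{1\times m}$ by restriction to the strip, and define
\[
d_k=\dim V_k,\qquad \rho_k=d_k-mk,\qquad w_k=w(V_k).
\]

\begin{prop}\label{prop:dim}
Suppose Assumption~\ref{as:plant} holds.
\begin{enumerate}[label=(\roman*)]
\item $\dim\cC_k=d_k$ and $\dim V_k^+=mk+\rho_{k+1}$. If $H$ is rational, then $\rho_k=\rnk\col(C,\dots,CA^{k-1})$.
\item A matching parameter exists if and only if $V_k^+=V_k$, and this holds if and only if $k\ge\ell$. In that case the controllable subspace of every matching model is $\cC_k$, and it has dimension $n+mk$.
\item Under the input \eqref{eq:u}, the PE subspace of $\xih$ lies in $\cC_k$. The ranks of $R[\xih]$ and $R[(\xih,y)]$ equal the ranks of $\ev_x$ on $V_k$ and on $V_k^+$, respectively. \tqed
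\end{enumerate}
\end{prop}

\begin{remark}
For $m=p=1$, part (ii) gives \cite[Theorem~6]{GB1}. For $k=n$ the dimension is that of \cite{CLWLF}, and its discrete time form is in \cite{MD23}. We claim no novelty for this count. It is proved here because we need it for every $k$ and for irrational plants.
\tqed
\end{remark}

\subsection{The Rank Formula}

We now state the main result.

\begin{theorem}\label{thm:rank}
Suppose Assumption~\ref{as:plant} holds, and let $k,N\ge1$. Every multisine with $N$ sinusoids gives
\begin{equation}\label{eq:law}
\rnk R[\xih]\le\min\{\,2N,\;N+d_k-w_k,\;d_k\,\},
\end{equation}
and almost every such multisine gives equality. In particular, the least number of sinusoids that can make the PE subspace of $\xih$ equal to $\cC_k$ is $\max\{\lceil d_k/2\rceil,\,w_k\}$.
\tqed
\end{theorem}

We call the plant \emph{defective at order $k$} if, for some $N$, every multisine with $N$ sinusoids gives $\rnk R[\xih]<\min\{2N,d_k\}$. By \eqref{eq:law}, this means that $d_k-w_k<N<w_k$ for some integer $N$, or equivalently
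\begin{equation}\label{eq:defective}
2w_k\ge d_k+2 .
\end{equation}
The next result decides when this is possible. Define
\[
p_\star(m,k)=\begin{cases}
m+2, & k=1,\\
(m-1)k+2, & k\ge3\text{ odd},\\
(m-1)(k+1)+2, & k\text{ even}.
\end{cases}
\]

\begin{theorem}\label{thm:defect}
Let $m,p,k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose Assumption~\ref{as:plant} holds, and either $k\ge\ell$ or $p<p_\star(m,k)$. Then for every $N$, almost every multisine with $N$ sinusoids gives $\rnk R[\xih]=\min\{2N,\,mk+\rho_k\}$.
\item If $p\ge p_\star(m,k)$, then some stable, strictly proper, rational $p\times m$ plant is defective at order $k$. \tqed
\end{enumerate}
\end{theorem}

Hence the rule of two dimensions per sinusoid holds for all $p\times m$ plants and all observer orders exactly when $p\le m+1$ and $(m,p)\ne(1,2)$. The plants constructed for part (ii) respond to only one input. We do not determine the threshold for the smaller class of plants with independent columns.

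For a SISO plant $\rho_k=\min\{k,n\}$, and nonzero amplitudes do not affect the rank of $\ev_x$. This gives the following.

\begin{corollary}\label{cor:siso}
Suppose Assumption~\ref{as:plant} holds with $m=p=1$ and $n\le\infty$. For all $k,N\ge1$, almost all frequencies $\omega_1,\dots,\omega_N$, and all nonzero amplitudes,
\[
\rnk R[\xih]=\min\{2N,\;2k,\;n+k\}.
\]
\tqed
\end{corollary}

\begin{remark}\label{rem:gap}
The case $N=k<n<\infty$ is \cite[Theorem~11]{GB1}. The proof given there concludes that a Sylvester-type matrix is nonsingular because the plant numerator, the plant denominator and $\prod_i(s^2+\omega_i^2)$ are pairwise coprime. That implication fails. Take $H=1/(s+1)^3$, $k=N=1$ and $\omega_1=\sqrt3$. The three polynomials are pairwise coprime, but $H(j\sqrt3)=-1/8$ is real, so the rank is one. Corollary~\ref{cor:siso} shows that the statement itself is correct.
\tqed
\end{remark}

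\section{Identification Algorithm}\label{sec:algorithm}

The algorithm adds one sinusoid at a time, as does \cite[Algorithm~1]{GB1}. It asks whether $y$ is a linear function of $\xih$ in steady state, which is a redundancy test in the sense of \cite{GB2} and an analogue of the Hankel rank comparison in \cite{CWR}. A positive answer says nothing if the rank is $2N$, so we also require a margin
\[
\delta=\begin{cases}2,&m=1,\\ 1,&m\ge2.\end{cases}
\]
Using random evaluation points in place of a degree bound is known in interpolation as early termination \cite{KL03}. The issue here is the size of the margin, since an undermodeled plant may be defective.

\begin{algorithm}[ht]
\caption{Identification without a bound on the order}\label{alg}
\begin{enumerate}[label=\arabic*.]
\item Fix a probability density on $X$ and set $N:=1$.
\item Draw $(\omega_N,a_N)$ from this density, independently of earlier draws, and apply the input \eqref{eq:u}.
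\item For $k=1,\dots,N$, run an observer \eqref{eq:observer} of order $k$ and find $r_k=\rnk R[\xih]$ and $r_k^+=\rnk R[(\xih,y)]$.
\item If no $k$ satisfies $r_k^+=r_k\le2N-\delta$, set $N:=N+1$ and go to Step~2.
\item Take the least such $k$. Return $\hat\ell=k$, $\hat n=r_k-mk$, and any $\Theta$ with $R[y-\Theta\xih]=0$.
\end{enumerate}
\end{algorithm}

The matrix $\Theta$ in Step~5 exists because $r_k^+=r_k$, and it is found by linear least squares. The PE subspaces in Step~3 can be estimated in continuous time with the filter of \cite[Section~4.3]{GB1}. As in \cite[Theorem~12]{GB1}, we assume that their dimensions are evaluated correctly.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:plant} holds and the computations in Algorithm~\ref{alg} are exact. If $H$ is rational, then with probability one the algorithm stops at
\begin{equation}\label{eq:Nstar}
N=N_\star:=\left\lceil\frac{n+m\ell+\delta}{2}\right\rceil
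\end{equation}
and returns $\hat\ell=\ell$, $\hat n=n$ and a matching parameter. If $H$ is irrational, then with probability one it never returns a model.
\tqed
\end{theorem}

\section{Optimality}\label{sec:lower}

The steady-state response to \eqref{eq:u} carries the same information as the vectors $H(j\omega_i)a_i$. This leads to the following class of competitors.

\begin{definition}
A \emph{procedure} selects queries $(\omega,a)\in X$ one after another and receives the answers $H(j\omega)a$. It may stop and return a rational transfer matrix. Its decisions are Borel functions of the earlier answers and of a random seed. It is \emph{sound} if, for every rational $p\times m$ plant satisfying (A1), it returns a wrong transfer matrix with probability zero.
\tqed
\end{definition}

By Theorem~\ref{thm:upper}, Algorithm~\ref{alg} is a sound procedure that makes $N_\star$ queries.

\begin{theorem}\label{thm:lower}
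Let $n$ and $\ell$ be the order and lag of some rational $p\times m$ plant satisfying (A1). For every sound procedure there is a stable, strictly proper $p\times m$ plant of order $n$ and lag $\ell$ on which, with probability one, the procedure does not stop after fewer than $N_\star$ queries.
\tqed
\end{theorem}

\begin{remark}
Algorithm~\ref{alg} does not adapt its queries to the answers, so adaptation cannot lower the worst-case count. For SISO plants $N_\star=n+1$, which is the number of sinusoids required by the last experiment of \cite[Algorithm~1]{GB1}. Theorem~\ref{thm:lower} makes no claim about methods that use transients or that return only the order.
\tqed
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A Defective Plant}

Let $m=k=1$, $p\ge3$, and
\[
H(s)=\frac{\col(1,s^2,\dots,s^{2p-2})}{(s+1)^{2p-1}} .
\]
The outputs are in phase with each other but not with the input, so $d_1=p+1$ and $w_1=p$. By Theorem~\ref{thm:rank}, the generic rank is $\min\{N+1,p+1\}$. However the frequencies are chosen, the $p+1$ observer states need $p$ sinusoids, whereas two dimensions per sinusoid would suggest $\lceil(p+1)/2\rceil$.

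\subsection{The Margin for a Single Input}

Let $H(s)=\col(1,s)(s^2+1)/(s+1)^4$, which has order four. Then
\[
(s+1)^4V_1=\Span\{s^4+6s^2+1,\ s^2+1,\ s(s^2+1)\},
\]
and $(s+1)^4V_1^+$ contains in addition $s^2(s^2+1)$. The pairs $(\dim V,w(V))$ for $V_1$ and $V_1^+$ are $(3,2)$ and $(4,3)$. By Lemma~\ref{lem:generic}, two generic sinusoids give $r_1=r_1^+=3$. With a margin of one, the algorithm would stop and report order two.

\section{Proofs}\label{sec:proofs}

We use repeatedly that a real analytic matrix function on a connected manifold attains its maximal rank outside a closed null set, namely the common zero set of the minors of that size.

\subsection{Proof of Lemma~\ref{lem:generic}}

We first show that, for nonzero $v,v'\in V$,
\begin{equation}\label{eq:phase}
v'\in\EE v\iff \ev_x(v),\ \ev_x(v')\text{ are $\RR$-linearly dependent for all }x\in X .
\end{equation}
The forward implication holds because elements of $\EE$ are real on the imaginary axis; at their poles it follows by continuity. Conversely, fix $\omega>0$ with $v(j\omega)\ne0$. The function $a\mapsto v'(j\omega)a/(v(j\omega)a)$ is holomorphic and real valued on the connected set where its denominator is nonzero, so it is constant. Thus $v'(j\omega)$ is a real multiple of $v(j\omega)$. Choose an entry $v_i\ne0$ and put $g=v_i'/v_i$. The identities $v'=gv$ and $g(-s)=g(s)$ hold on the positive imaginary axis outside a discrete set, and hence on the strip. This proves \eqref{eq:phase}.

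By \eqref{eq:phase}, $\ev_x$ has rank at most $N$ on an in-phase subspace for every $x\in X^N$. The upper bound follows.

Let $R_N$ be the maximal rank of $\ev_x|_V$ over $X^N$, with $R_0=0$. It is attained almost everywhere. Every nonzero $v$ satisfies $\ev_x(v)\ne0$ for some $x\in X$, so a nonzero kernel can always be reduced by one more point. Therefore $R_{N+1}\ge\min\{R_N+1,d\}$. For the same reason, on any subspace $W\subset V$ the rank of $\ev_x$ is at least $\min\{N,\dim W\}$ for almost every $x\in X^N$.

Let $q\ge0$ be the largest integer with $R_q=2q$. Then
\[
R_N=2N\quad(N\le q),\qquad R_N\ge\min\{N+q,d\}\quad(N>q).
\]
If $d\le2q+1$, this gives $R_N=\min\{2N,d\}$ and we are done. Suppose $d\ge2q+2$. It suffices to prove $w(V)\ge d-q$.

Let $\Omega\subset X^q$ be the set where $\ev_x|_V$ has rank $2q$. For $x\in\Omega$, the kernel $K(x)\subset V$ has dimension $d-2q\ge2$. Since $R_{q+1}\le2q+1$, evaluation at any further point has rank at most one on $K(x)$. By \eqref{eq:phase}, $K(x)$ lies in a unique line $L(x)=\EE v$ over the field $\EE$.

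We claim that $L(x)$ does not depend on $x$. If $x,x'\in\Omega$ differ in one coordinate, then $K(x)\cap K(x')$ is the kernel of evaluation at $q+1$ points. Its dimension is at least $d-2q-1\ge1$, so $L(x)=L(x')$. Now fix any $x\in\Omega$. For $0\le i\le q$, the tuple $(z_1,\dots,z_i,x_{i+1},\dots,x_q)$ lies in $\Omega$ when $z=x$, and hence for almost every $z\in X^q$. Changing one coordinate at a time gives $L(x)=L(z)$ for almost every $z$. The claim follows.

Let $W$ be the intersection of $V$ with this common line. Choose $x\in\Omega$ at which $\ev_x|_W$ has rank at least $\min\{q,\dim W\}$. Its kernel is $K(x)\neq\{0\}$, so its rank is less than $\dim W$ and therefore at least $q$. Hence $\dim W\ge q+(d-2q)=d-q$.

\subsection{Proof of Proposition~\ref{prop:dim} and Theorem~\ref{thm:rank}}

Let $f(s)=\det(sI-F)$ and $\Lambda(s)=(sI-F)^{-1}G$. By controllability, the entries of $f\Lambda$ form a basis of $P_k$. The transfer matrix from $u$ to $\xih$ is
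\[
T=\col\big((I_p\otimes\Lambda)H,\ I_m\otimes\Lambda\big).
\]
The rows of $fT$ span $V_k$. Since $P_{k+1}=P_k+\RR f$, the rows of $f\col(T,H)$ span $V_k^+$.

(i) A vector $c$ is orthogonal to $\cC_k$ if and only if $c\T T=0$, so $\dim\cC_k=d_k$. Elements of $V_k^+$ are $o(s^k)$ as $s\to+\infty$. Hence $V_{k+1}=V_k^+\oplus s^k\RR^{1\times m}$ and $\dim V_k^+=mk+\rho_{k+1}$. If $H$ is rational and $\varphi=\sum_{i<k}\varphi_is^i$, then
\[
\varphi H\equiv\Big(\sum_{i<k}\varphi_iCA^i\Big)(sI-A)^{-1}B \pmod{P_k^{1\times m}} .
\]
The map $c\mapsto c\T(sI-A)^{-1}B$ is injective and has strictly proper values. This gives the formula for $\rho_k$.

(ii) Write $\Theta=[\Theta_1\ \Theta_2]$. The transfer matrix of the model is the unique solution $H_\Theta$ of
\[
H_\Theta=\Theta_1(I_p\otimes\Lambda)H_\Theta+\Theta_2(I_m\otimes\Lambda).
\]
So $\Theta$ is matching if and only if $\Theta T=H$, and such a $\Theta$ exists if and only if $V_k^+=V_k$. This equality implies $(s^kI-\Phi)H=\Psi$ for polynomial matrices $\Phi,\Psi$ of degree less than $k$, so $H$ is rational. For rational $H$, part (i) shows that it is equivalent to $\rho_{k+1}=\rho_k$, that is, to $k\ge\ell$. The input-to-state transfer matrix of a matching model is $T$. Its controllable subspace is therefore $\cC_k$, of dimension $n+mk$.

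(iii) Terms that decay to zero do not contribute to an autocovariance, and the frequencies are positive and distinct. Thus
\[
c\T R[\xih]c=\tfrac12\sum_{i=1}^N|c\T T(j\omega_i)a_i|^2 .
\]
Since $f(j\omega_i)\ne0$, the kernel of $R[\xih]$ is the kernel of $c\mapsto\ev_x(fc\T T)$, and it contains $\cC_k^\perp$. This proves the claims on $R[\xih]$. The same computation with $\col(T,H)$ applies to $R[(\xih,y)]$.

Theorem~\ref{thm:rank} follows from (iii) and Lemma~\ref{lem:generic} with $V=V_k$. The right side of \eqref{eq:law} equals $d_k$ exactly when $2N\ge d_k$ and $N\ge w_k$.

\subsection{Proof of Theorem~\ref{thm:defect}(i)}

We need four bounds on in-phase subspaces. Stability enters through the first.

\begin{lemma}\label{lem:w}
Under Assumption~\ref{as:plant}:
\begin{enumerate}[label=(\alph*)]
\item $w_k\le\max\{k,\rho_k\}$;
\item $2w_k\le k+1+\rho_{k+1}$;
\item $2w_k\le k+\rho_k+p$ if $k$ is odd;
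\item $2w_k\le k+\rho_k+(p+1)k/(k+1)$ if $k$ is even. \tqed
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $W=V_k\cap\EE v$ have dimension $w_k$, and choose an entry $v_i\ne0$. Taking the $i$th entry maps $V_k$ onto the corresponding space for the $i$th column of $H$. This map is injective on $W$, and the image of $W$ is in phase. Its kernel contains a space of polynomial rows of dimension $(m-1)k$, so passing to the column does not increase $\rho_k$. The same holds for $\rho_{k+1}$. We may therefore assume $m=1$; the argument below allows $H=0$. Let $U$ be the span of $1$ and the entries of $H$. Then $V_k=P_kU$, $\dim U\le p+1$ and $d_k=k+\rho_k$.

(a) If $W\cap P_k=\{0\}$, then $w_k\le\rho_k$. Otherwise take a nonzero $\psi\in W\cap P_k$. For $v'\in W$, the function
\[
g(s)=v'(s)\psi(-s)=\frac{v'(s)}{\psi(s)}\,\psi(s)\psi(-s)
\]
is even on the strip. It is also analytic on $\Real s>-\sigma$, and it is $O(|s|^{2k-2})$ as $|s|\to\infty$ in $\Real s\ge0$. By evenness it extends to an entire function with the same growth. By Liouville's theorem it is an even polynomial of degree at most $2k-2$. These polynomials form a space of dimension $k$, and $v'\mapsto g$ is injective. We have shown
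\begin{equation}\label{eq:liouville}
W\cap P_k\ne\{0\}\ \Longrightarrow\ w_k\le k .
\end{equation}

(b) Since $\EE v\cap s\EE v=\{0\}$, we have $W\oplus sW\subset V_{k+1}$.

(c) We have $2w_k\le d_{k+1}\le d_k+p+1$. Suppose both are equalities. Then $\dim U=p+1$ and
\[
W\oplus sW=V_{k+1}=V_k\oplus s^kU .
\]
The sum $U+sU+\dots+s^kU$ is direct, because a nontrivial relation, multiplied by a suitable power of $s$, would contradict $V_k\cap s^kU=\{0\}$. Hence $2w_k=(k+1)(p+1)$ and
\begin{equation}\label{eq:U}
U=\{g\mid g,sg,\dots,s^{k-1}g\in V_k\}.
\end{equation}
Let $\iota$ be the involution of $\MM=\EE v\oplus s\EE v$ that is $1$ on the first summand and $-1$ on the second. It satisfies $\iota(sg)=-s\,\iota(g)$. Since $W\subset V_k\subset W\oplus sW$, the space $V_k$ is $\iota$-invariant. By \eqref{eq:U}, so is $U$. Write $U=U_+\oplus U_-$ for the eigenspaces. The fixed space of $\iota$ in $V_k=\bigoplus_{i<k}s^iU$ is $W$, so
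\[
w_k=\frac{k+1}{2}\dim U_++\frac{k-1}{2}\dim U_- .
\]
This forces $U_-=\{0\}$, and then $1\in U\subset W$. Now \eqref{eq:liouville} gives $w_k\le k$, which contradicts $2w_k=(k+1)(p+1)$.

(d) Let $k=2q$. Write each $g\in\MM$ as $(g_e+sg_o)v$ with $g_e,g_o\in\EE$. Let $Y$ be the span of all $g_e$ and $g_o$ with $g\in U$. Put $Y_0=\{0\}$ and $Y_i=Y+s^2Y+\dots+s^{2i-2}Y$. We have $(sg)_o=g_e$ and $(sg)_e=s^2g_o$. Hence $g\mapsto g_o$ maps $V_k$ onto $Y_q$ with kernel $W$, and $g\mapsto g_e$ embeds $W$ in $Y_{q+1}$. Multiplication by $s^2$ maps $Y_i/Y_{i-1}$ onto $Y_{i+1}/Y_i$, so the increments of $\dim Y_i$ do not increase. Therefore
\[
w_k\le\dim Y_{q+1}\le\frac{q+1}{q}\dim Y_q=\frac{q+1}{q}(d_k-w_k).
\]
This is $2w_k\le d_k+d_k/(k+1)$, and $d_k\le(p+1)k$. \hfill$\square$

\medskip
By \eqref{eq:defective}, a defective plant satisfies
\begin{equation}\label{eq:excess}
2w_k-k-\rho_k\ge(m-1)k+2 .
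\end{equation}
If $k\ge\ell$, then $\rho_{k+1}=\rho_k$ and (b) bounds the left side by one, so the plant is not defective. It remains to show that \eqref{eq:excess} implies $p\ge p_\star(m,k)$.

If $k=1$, then $1\le\rho_1\le p$ because $H\ne0$. By (a) the left side is at most $p-1$, so $p\ge m+2$. If $k\ge3$ is odd, (c) gives $p\ge(m-1)k+2$. If $k$ is even, (d) gives $p+1\ge(m-1)(k+1)+2+2/k$. Since $p$ is an integer, $p\ge(m-1)(k+1)+2$.

\subsection{Proof of Theorem~\ref{thm:defect}(ii)}

Zero outputs do not change $V_k$, so let $p=p_\star(m,k)$. For a large integer $L$, write $\alpha=(1+s)^L=e+so$ with even polynomials $e$ and $o$. We will choose polynomials $\beta_1,\dots,\beta_p$ of degree at most $L$. Let the first column of $H$ be the strictly proper part of $\col(\beta_i)/\alpha$, and let the other columns be zero. Put
\[
Z=P_k\Span\{\alpha,\beta_1,\dots,\beta_p\}.
\]
Then $V_k=(Z/\alpha)\times P_k^{m-1}$, and the even polynomials $Z_e\subset Z$ give an in-phase subspace. By \eqref{eq:defective}, it suffices to arrange that
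\begin{equation}\label{eq:goal}
2\dim Z_e-\dim Z\ge(m-1)k+2 .
\end{equation}

For $k=1$, take $\beta_i=s^{2i-2}$ for $1\le i\le m+2$. Then $\dim Z=m+3$ and $\dim Z_e=m+2$, so \eqref{eq:goal} holds.

For $k\ge2$, we make $Z$ a direct sum of $(m-1)k+2$ spaces $P_\nu g$, each with $\nu$ odd and $g$ a nonzero even polynomial. Each such space contributes one to the left side of \eqref{eq:goal}.

Directness will follow from this fact: if $a,b,c\in P_J$, $L>2J+1$ and $ae+bo+c=0$, then $a=b=c=0$. To see it, multiply by $2s$ to get
\[
(sa+b)(1+s)^L+(sa-b)(1-s)^L+2sc=0,
\]
and differentiate $J+1$ times. The derivative of the first term has degree at most $L-1$ and is divisible by both $(1+s)^{L-J-1}$ and $(1-s)^{L-J-1}$, so it vanishes. Thus the first term has degree at most $J<L$, and $sa+b=0$. Likewise $sa-b=0$, and the fact follows.

Let $z_i=s^{2k(i-1)}$ for $1\le i\le(m-1)k$. The spaces $P_{k+1}z_i$ are independent, and their degrees are bounded independently of $L$.

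\emph{Odd $k\ge3$.} Take $L$ even, so that $\deg(s^2o)=L$. Let the $\beta_i$ be $o$, $s^2o$ and the $z_i$, which are $(m-1)k+2$ polynomials. Since $P_ko+P_ks^2o=P_{k+2}o$, we obtain
\[
Z=P_ke\oplus P_{k+2}o\oplus\bigoplus_iP_kz_i .
\]

\emph{Even $k$.} Take $L$ odd, so that $\deg(se)=L$. Let $\beta_1=o$ and $\beta_2=se$. Then $P_2\Span\{e+so,o,se\}=P_3e+P_3o$, and hence $P_k\Span\{\alpha,\beta_1,\beta_2\}=P_{k+1}e+P_{k+1}o$. Split the $z_i$ into $m-1$ groups of $k$. For each group, relabeled $z_1,\dots,z_k$, add the $k+1$ polynomials
\[
z_1,\quad z_2+sz_1,\quad\dots,\quad z_k+sz_{k-1},\quad sz_k .
\]
A relation among them with coefficients $c_0,\dots,c_k\in P_k$ requires $c_{i-1}=-sc_i$ for all $i$. Then $c_0=(-s)^kc_k$, so all $c_i$ vanish. Their multiples by $P_k$ therefore span a space of dimension $k(k+1)$, which must be all of $\bigoplus_{i=1}^kP_{k+1}z_i$. We have used $(m-1)(k+1)+2$ polynomials, and
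\[
Z=P_{k+1}e\oplus P_{k+1}o\oplus\bigoplus_iP_{k+1}z_i .
\]
In both cases $Z$ has the required form.

\subsection{Proof of Theorem~\ref{thm:upper}}

With probability one the frequencies are distinct and, for all $k$ and $N$, equality holds in Lemma~\ref{lem:generic} for both $V_k$ and $V_k^+$. We work on this event and use Proposition~\ref{prop:dim}(iii) throughout.

First we show that no $k<\ell$ passes the test in Step~4. Suppose $k<\ell$ and $r_k^+=r_k<2N$. Put $d^+=\dim V_k^+$. By Proposition~\ref{prop:dim}(ii), $r_k^+=r_k\le d_k<d^+$. So the minimum in Lemma~\ref{lem:generic} for $V_k^+$ is its middle term:
\begin{equation}\label{eq:middle}
r_k^+=N+d^+-\dim W,
\end{equation}
where $W=V_k^+\cap\EE v$ is an in-phase subspace of largest dimension.

Let $K$ be the kernel of $\ev_x$ on $V_k^+$. By \eqref{eq:middle}, $\dim K=\dim W-N$. Since $\ev_x$ has rank at most $N$ on $W$, it follows that $K\subset W$ and that this rank equals $N$. The equality $r_k=r_k^+$ gives $V_k^+=V_k+K$. Hence $W=W_0+K$, where $W_0=W\cap V_k$. Thus $\ev_x$ has rank $N$ on $W_0$, and $\dim W_0\ge N$.

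For $g=\varphi H+\psi\in V_k$, let
\[
\lambda(g)=\lim_{s\to+\infty}s^{1-k}g(s)\in\RR^{1\times m},
\]
which is the coefficient of $s^{k-1}$ in $\psi$. If $\lambda(g)=0$, then $sg\in V_k^+$. All $2\times2$ minors formed from two elements of $W_0$ vanish on the strip, and hence on $\Real s>-\sigma$. So $\lambda$ has rank at most one on $W_0$, and its kernel $W_1\subset W_0$ has dimension at least $N-1$.

Choose an entry $v_i\neq0$, and let $W_2$ consist of the rows in $P_k^{1\times m}$ whose $i$th entry is zero. The subspaces $W$, $sW_1$ and $W_2$ all lie in $V_k^+$. They are independent, because $W\subset\EE v$, $sW_1\subset s\EE v$ and $W_2\cap\MM v=\{0\}$. Hence $d^+-\dim W\ge N-1+(m-1)k$, and \eqref{eq:middle} gives
\[
r_k^+\ge2N-1+(m-1)k>2N-\delta .
\]
So the test fails at $k$.

If $H$ is irrational, every $k$ is less than $\ell$, and the algorithm never stops. Let $H$ be rational. For $k\ge\ell$ we have $V_k^+=V_k$, and Theorem~\ref{thm:defect}(i) gives $r_k^+=r_k=\min\{2N,n+mk\}$. Thus an order $k\le N$ passes the test if and only if $k\ge\ell$ and $n+mk\le2N-\delta$. Since $n\ge\ell$, we have $\ell\le N_\star$. The algorithm therefore stops at $N_\star$ with $k=\ell$ and $r_\ell=n+m\ell$.

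At this point $\ev_x$ is injective on $V_\ell^+$. If $R[y-\Theta\xih]=0$, the rows of $f(H-\Theta T)$ lie in its kernel. Hence $\Theta T=H$, and $\Theta$ is matching.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first reduce the claim to finding a large family of plants about which each query reveals little.

\begin{lemma}\label{lem:queries}
Let $\cS$ be a real analytic manifold and $\cS_0\subset\cS$ a nonempty analytic submanifold. Let $H_\mu$, $\mu\in\cS$, be a Borel family of rational plants satisfying (A1), in which each plant occurs for only finitely many $\mu$. Suppose that for every query the map $\mu\mapsto H_\mu(j\omega)a$ is analytic and its differential has rank at most $c$ everywhere. If
\[
\dim\cS_0\ge cN\quad\text{and}\quad\dim\cS>cN,
\]
then a sound procedure stops within $N$ queries with probability zero for almost every $\mu\in\cS_0$.
\tqed
\end{lemma}

\noindent\emph{Proof.} By Fubini's theorem, for almost every seed the set of $\mu$ on which the procedure errs is null in $\cS$, and its intersection with $\cS_0$ is null in $\cS_0$. By Fubini's theorem again, it suffices to show that a deterministic procedure with these two properties stops within $N$ queries only on a null subset of $\cS_0$. We use induction on $N$.

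If $N=0$, a procedure that stops returns a fixed plant. It then errs at all but finitely many points of $\cS$, which is impossible since $\dim\cS>0$.

Let $N\ge1$. The same argument shows that the procedure makes a first query. Let $\pi(\mu)$ be the answer. Almost every point of $\cS_0$ has a neighborhood in $\cS_0$ on which $\pi|_{\cS_0}$ has constant rank $c'\le c$. It is enough to work near one such point.

Suppose $c'=c$. Then $\pi$ also has constant rank $c$ near that point in $\cS$. By the constant rank theorem, there are local coordinates $(z,z',z'')$ on $\cS$, with $z\in\RR^c$, in which $\pi$ depends only on $z$ and $\cS_0=\{z''=0\}$. On the slice with $z$ fixed the first answer is constant, so the procedure continues there as a deterministic procedure with $N-1$ queries left. Both dimensions have dropped by $c$. For almost every $z$, the errors are null in the slice of $\cS$ and in the slice of $\cS_0$. The induction hypothesis applies to these slices, and integration over $z$ gives the claim.

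Suppose $c'<c$. Slice $\cS_0$ alone by the local level sets of $\pi$. Each slice has dimension at least $cN-c'>c(N-1)$. For almost every slice, apply the induction hypothesis with that slice in the role of both $\cS$ and $\cS_0$, and integrate. \hfill$\square$

\medskip
Put $d=n+m\ell$. By \eqref{eq:Nstar}, $N_\star-1=\lfloor d/2\rfloor$ unless $m=1$ and $d$ is odd, in which case $N_\star-1=(d+1)/2$.

\paragraph{Case 1: $m\ge2$ or $d$ even.}
We use standard facts on matrix fractions \cite[Chapter~6]{K80}. If $D$ is row reduced, then $D^{-1}Q$ is strictly proper exactly when each row of $Q$ has lower degree than the same row of $D$. Its order is at most $\deg\det D$, with equality exactly when the fraction is left coprime. In that case the poles are the roots of $\det D$, and the lag is the largest row degree of $D$. Every strictly proper rational matrix has such a coprime fraction.

Take a plant $H=D^{-1}Q$ of order $n$ and lag $\ell$ in this form, with the first row of $D$ of degree $\ell$. Let $e_1\in\RR^p$ be the first unit vector. The column $g=D^{-1}e_1$ is nonzero, stable and strictly proper. Choose $\varphi_\theta\in P_\ell^{1\times p}$ and $\psi_\theta\in P_\ell^{1\times m}$, linear in $\theta\in\RR^d$, so that $\theta\mapsto v_\theta=\varphi_\theta H+\psi_\theta$ is an isomorphism onto $V_\ell$. Choose $b>0$ such that $-b$ is not a pole of $H$, and put $v_*=(1,0,\dots,0)/(s+b)$. Then $v_*\notin V_\ell$. Define
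\begin{align}
H_{\theta,\tau}&=(D+e_1\varphi_\theta)^{-1}(Q-e_1\psi_\theta)+\tau gv_*\nonumber\\
&=H+g\Big(\tau v_*-\frac{v_\theta}{1+\varphi_\theta g}\Big).\label{eq:family}
\end{align}

The perturbation of $D$ changes neither its row degrees nor its leading row coefficients. For small $\theta$ its determinant is therefore still Hurwitz of degree $n$. The order is lower semicontinuous, being the rank of a Hankel matrix. So $H_{\theta,0}$ has order $n$ and lag $\ell$ for small $\theta$, and all $H_{\theta,\tau}$ with small $(\theta,\tau)$ satisfy (A1).

The derivative of \eqref{eq:family} at the origin is the injective map $(\theta,\tau)\mapsto g(\tau v_*-v_\theta)$. It remains injective after evaluation at finitely many suitable positive values of $s$. Hence the family is injective on a small ball $\cS\subset\RR^{d+1}$. The answer to any query lies in $H(j\omega)a+\CC g(j\omega)$, a real affine space of dimension at most two. Lemma~\ref{lem:queries} applies with $\cS_0=\cS\cap\{\tau=0\}$, $c=2$ and $N=\lfloor d/2\rfloor$.

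\paragraph{Case 2: $m=1$ and $d$ odd.}
Here we build a family for which each answer contains only one real number. Write $n-\ell=2t+1$ and $N=(d+1)/2=\ell+t+1$.

We first find pairs $(b_i,b_i')\in P_{t+1}\times P_{t+2}$, $0\le i\le p$, such that
\begin{equation}\label{eq:pairs}
P_\ell\Span\{(b_i,b_i')\mid 0\le i\le p\}=P_{N-1}\times P_N
\end{equation}
and $(b_0,b_0')=(\gamma,0)$, with $\gamma$ monic and Hurwitz of degree $t$. Write $t=q_0\ell+t_0$ and $t+1=q_1\ell+t_1$ with $0\le t_0,t_1<\ell$. Start with $(s^{t-i\ell},0)$ for $0\le i\le q_0$ and $(0,s^{i\ell})$ for $0\le i\le q_1$. Their multiples by $P_\ell$ give every monomial of $P_{N-1}\times P_N$ except
\[
(s^i,0)\quad(0\le i<t_0),\qquad (0,s^{t+1+i})\quad(\ell-t_1\le i<\ell).
\]
If $0<t_0+t_1\le\ell$, these two ranges of $i$ are disjoint, and one more pair $(1,s^{t+1})$ supplies the missing monomials. If $t_0+t_1>\ell$, add both $(1,0)$ and $(0,s^{t+1})$. The number of pairs is
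\[
2+\lceil(2t+1)/\ell\rceil=1+\lceil n/\ell\rceil\le p+1,
\]
and we pad the list with zeros. Finally, \eqref{eq:pairs} is an open condition, so we may replace the first pair $(s^t,0)$ by $(\gamma,0)$, where $\gamma=(s+\epsilon)^t$ with $\epsilon>0$ small.

Let $\chi$ be a Hurwitz polynomial of degree $N$ or $N+2$, and put $o_\chi=(\chi(s)-\chi(-s))/(2s)$. Let $H_\chi$ be the strictly proper part of the proper, stable column with entries
\[
\frac{b_i\chi+b_i'o_\chi}{\gamma\chi}=\frac{b_i}{\gamma}+\frac{b_i'}{2s\gamma}\Big(1-\frac{\chi(-s)}{\chi(s)}\Big),\qquad 1\le i\le p .
\]
Since $\chi(-s)/\chi(s)\to(-1)^N$ at infinity, the constant that is removed does not depend on $\chi$. Therefore
\begin{equation}\label{eq:allpass}
H_\chi(s)=H^{(0)}(s)+H^{(1)}(s)\,\frac{\chi(-s)}{\chi(s)}
\end{equation}
for fixed rational columns $H^{(0)}$ and $H^{(1)}\ne0$, neither of which has a pole at any $j\omega$ with $\omega>0$.

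The polynomials $\chi$ and $o_\chi$ are coprime, since a common root would be a root of both $\chi(s)$ and $\chi(-s)$. As $\deg\chi\ge N$, the sum $P_{N-1}\chi+P_No_\chi$ is direct. By \eqref{eq:pairs}, this sum equals $\gamma\chi V_\ell$ for the plant $H_\chi$. Hence $\rho_\ell=2N-1-\ell=n$, and in particular $H_\chi\neq0$. Also $\gamma\chi V_{\ell-1}\subset P_{N-2}\chi+P_{N-1}o_\chi$, so $\rho_{\ell-1}\le n-1$. When $\deg\chi=N$, the column $H_\chi$ has a common denominator of degree $t+N=n$, so its order is at most $n$. By Proposition~\ref{prop:dim}(i), it then has order exactly $n$ and lag exactly $\ell$.

Let $\cS$ consist of the pairs $(\chi_0,\tau)$ with $\chi_0$ monic and Hurwitz of degree $N$ and $\tau\in\RR$. Assign to such a pair the plant $H_\chi$ with
\[
\chi(s)=\chi_0(s)(1+\tau^2s)^2 .
\]
Let $\cS_0=\{\tau=0\}$. Then $\dim\cS_0=N$ and $\dim\cS=N+1$, and the plants in $\cS_0$ have order $n$ and lag $\ell$. By \eqref{eq:allpass}, the plant determines $\chi(-s)/\chi(s)$, hence the roots of $\chi$, and hence $(\chi_0,\tau)$ up to finitely many choices. The answer to a query is analytic in $(\chi_0,\tau)$. It depends on these parameters only through $\chi(-j\omega)/\chi(j\omega)$, which lies on the unit circle, so its differential has rank at most one. Lemma~\ref{lem:queries} applies with $c=1$ and $N=N_\star-1$. This completes the proof.

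\section{Conclusion}

For a stable, strictly proper plant, the generic rank of the observer autocovariance is set by three numbers: the number of sinusoids, the dimension of the reachable subspace, and the dimension of the largest in-phase subspace. The third can matter only for undermodeled plants with more outputs than inputs. Accounting for in-phase signals also gives a stopping rule that uses the least possible number of sinusoids in the worst case. All of the results concern exact ranks and noise-free steady states. Lower bounds on the nonzero singular values, which would determine how much noise the rank tests tolerate, are a natural next step.

\end{document}
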